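# Transient length and sensitivity of the secant-Schulz method with arbitrary initial guesses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secant-Schulz method inverts an $n\times n$ matrix from two initial guesses. When the two initial residuals do not commute, convergence is decided by a factor $\rho$ that replaces the spectral radius of Schulz's method. We study, in exact arithmetic, how long this factor can take to become visible and how sensitive it is. Let the initial residuals have norm at most $M\ge2$, let $\rho\le r<1$, and set $\kappa=\log(M/r)/\log(1/r)$. For $n\ge3$ and $\kappa\ge8$, the worst-case number of steps after which the residual stays at most $1/2$ is of order $n^2\log\kappa$. For Schulz's method the corresponding number is $O(\log(n\kappa))$. We also prove that $\rho$ is log-Hölder continuous on bounded sets, and that for $n\ge3$ the best exponent lies between $1/(67n^2)$ and $38/n^2$. For $n=2$ the modulus of continuity is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$.

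**Keywords:** Secant method, Schulz method, Fibonacci matrix products, transient growth, Lyapunov exponent.

## 1 Introduction

This paper concerns the secant-Schulz method of Monsalve and Raydan [13, 14] for inverting a nonsingular $A\in\mathbb C^{n\times n}$:

$$X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k,\qquad X_{-1},X_0\text{ given}.\tag{1}$$

The residuals $R_k=I-AX_k$ satisfy

$$R_{k+1}=R_{k-1}R_k,\qquad R_{-1}=P,\quad R_0=Q,\tag{2}$$

and every pair $(P,Q)$ arises from some choice of guesses. Throughout, $\|\cdot\|$ is the spectral norm and $\varphi=(1+\sqrt5)/2$.

The model for (1) is Schulz's method $X_{k+1}=2X_k-X_kAX_k$ [15], whose residuals are $R_0^{2^k}$. It converges exactly when the spectral radius of $R_0$ is less than one. Non-normality can delay convergence, but the dimension enters the number of steps only logarithmically. Moreover, the spectral radius is Hölder continuous with exponent $1/n$ [6]. We ask whether the secant version inherits these two properties.

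The convergence theorem of [13] assumes that $A$, $X_{-1}$ and $X_0$ are simultaneously diagonalizable. Norm conditions that suffice for convergence are given in [13] and, for general product recurrences, by Bruda et al. [1]. None of these results covers the case in which $P$ and $Q$ are large and convergence is caused by noncommutative cancellation.

In that case $R_k$ is a product along the Fibonacci word, and its growth rate is a Lyapunov exponent. For invertible matrices the rate exists uniformly along the word, by the subadditive theorem of Lenz [10], which gives no speed of convergence. Quantitative results are known for $2\times2$ matrices of determinant one, through the trace map [9, 16, 2]. For the Fibonacci Hamiltonian, Iochum and Testard [8] proved polynomial bounds on the transfer matrices. Damanik and Gorodetski [3] proved Hölder continuity of its density of states, with an exponent that tends to zero at large coupling. We know of no earlier rate or modulus of continuity for general pairs of order $n\ge3$.

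We show that neither property of Schulz's method is inherited, and we determine what replaces them. Let $f_k$ be the number of factors in $R_k$, and let $\rho=\lim\|R_k\|^{1/f_k}$. Our main estimate is that, whenever $\|P\|,\|Q\|\le M$ and $\rho>0$,

$$\Big|\frac{\log\|R_k\|}{f_k}-\log\rho\Big|\le 7\,e^{-k/(67n^2)}\log\frac{2M}{\rho}.$$

For every $n\ge3$ the scale $n^2$ in the exponent is optimal. It appears because the growth rates of the exterior powers of $R_k$ obey a discrete heat inequality on the path $0,1,\dots,n$.

Section 2 proves this estimate. Section 3 constructs the extremal examples and deduces the worst-case number of steps. Section 4 treats the modulus of continuity of $\rho$ for $n\ge3$, and section 5 treats the exceptional order $n=2$. Section 6 contains closing remarks.

## 2 A convergence factor for arbitrary initial guesses

Set $f_{-1}=f_0=1$ and $f_{k+1}=f_{k-1}+f_k$, so that

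$$\varphi^k\le f_k\le\varphi^{k+1},\qquad f_{k-1}+\varphi f_k=\varphi^{k+2}.$$

Regarded as a word in the letters $P$ and $Q$, $R_k$ has length $f_k$. By induction, for $k\ge0$ it ends in $Q$, it does not contain $PP$, and it is a final segment of $R_{k+1}$. For $k\ge0$ define

$$\rho_k(P,Q)=\big(\|R_{k-1}\|\,\|R_k\|^{\varphi}\big)^{1/\varphi^{k+2}}.$$

This is a weighted geometric mean of $\|R_{k-1}\|^{1/f_{k-1}}$ and $\|R_k\|^{1/f_k}$. Since $1+\varphi=\varphi^2$, submultiplicativity gives $\rho_{k+1}\le\rho_k$, with equality for scalars. We call

$$\rho(P,Q)=\lim_{k\to\infty}\rho_k(P,Q)$$

the *convergence factor*. As an infimum of continuous functions, it is upper semicontinuous. Directly from the definition,

$$\rho_k(aP,bQ)=|a|^{1/\varphi^2}|b|^{1/\varphi}\rho_k(P,Q),\qquad \rho_m(R_{k-1},R_k)=\rho_{k+m}(P,Q)^{\varphi^k}.\tag{3}$$

Let $\wedge^jU$ denote the $j$th compound matrix of $U$. The map $U\mapsto\wedge^jU$ is multiplicative, and $\|\wedge^jU\|$ is the product of the $j$ largest singular values of $U$. For $1\times1$ matrices we put $\wedge^2U=0$. It follows that

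$$\rho(\wedge^jP,\wedge^jQ)\le\rho(P,Q)^j.\tag{4}$$

Taking $j=n$ shows that $\rho>0$ when $P$ and $Q$ are nonsingular.

Our first tool is a one-sided form of the avalanche principle of Goldstein and Schlag [7]; see [4] for general dimensions. The form we need has a short proof.

**Lemma 2.1** *Let $\alpha>0$ and $m\ge2$. Suppose that $\|B_i\|\le1$ and $\|\wedge^2B_i\|\le\alpha^2/4$ for $1\le i\le m$, and that $\|B_iB_{i+1}\|\ge\alpha$ for $1\le i<m$. Then $\|B_1\cdots B_m\|\ge(\alpha/2)^m$.*

**Proof.** Given square matrices $U,V,W$, choose unit vectors with $a^*UVb=\|UV\|$ and $c^*VWd=\|VW\|$. By the Cauchy-Binet formula, the determinant of

$$\begin{pmatrix}a^*U\\ c^*\end{pmatrix}V\begin{pmatrix}b&Wd\end{pmatrix}$$

has modulus at most $\|U\|\,\|\wedge^2V\|\,\|W\|$. Expanding it gives

$$\|UV\|\,\|VW\|\le\|UVW\|\,\|V\|+\|U\|\,\|\wedge^2V\|\,\|W\|.$$

Let $p_0=1$ and $p_i=\|B_1\cdots B_i\|$. With $U=B_1\cdots B_{i-1}$, $V=B_i$ and $W=B_{i+1}$ we obtain

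$$p_{i+1}\ge\alpha p_i-\tfrac14\alpha^2p_{i-1}.$$

Since $p_1\ge\alpha p_0$, induction yields $p_{i+1}\ge\frac12\alpha p_i$ for all $i$. □

The next inequality holds in every dimension with the same constants. Write $\tau=\varphi^{-5}$.

**Lemma 2.2** *For every pair $(P,Q)$ and every $k\ge0$, with $\widehat\rho_k=\rho_k(\wedge^2P,\wedge^2Q)$,*

$$\rho_{k+6}\le2^{\varphi^{-k-6}}\,\rho_k^{\,1-\tau}\,\max\{\widehat\rho_k^{\,1/2},\rho\}^{\tau}.\tag{5}$$

**Proof.** By the second identity in (3), it suffices to treat $k=0$. The claim is trivial if $P$ or $Q$ vanishes. Otherwise the first identity in (3) lets us assume $\|P\|=\|Q\|=1$, so that $\rho_0=1$. Put

$$\alpha=\|R_5\|,\qquad\beta=\|\wedge^2P\|\,\|\wedge^2Q\|\le\widehat\rho_0^{\,\varphi}.$$

Suppose that $\alpha>2\sqrt\beta$. The matrices $R_1=PQ$ and $R_2=QPQ$ have norm at most one, and their second compounds have norm at most $\beta$. Since

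$$R_5=R_1R_2R_2R_1R_2,$$

each of $R_1R_2$, $R_2R_2$ and $R_2R_1$ has norm at least $\alpha$.

Now $R_{m+2}$ is a word of length $f_m$ in $R_1$ and $R_2$ that does not contain $R_1R_1$. Lemma 2.1 gives $\|R_{m+2}\|\ge(\alpha/2)^{f_m}$ for $m\ge1$, and hence $\rho\ge(\alpha/2)^{1/\varphi^2}$. In all cases, therefore,

$$\alpha\le2\max\{\sqrt\beta,\rho^{\varphi^2}\}\le2\max\{\widehat\rho_0^{\,1/2},\rho\}^{\varphi},$$

where we used $\rho\le1$. Finally, $\|R_6\|\le\|R_4\|\,\|R_5\|\le\alpha$, so $\rho_6\le\alpha^{\varphi^{-6}}$. This is (5). □

We now apply (5) to all the compounds at once. Set

$$\gamma_k=7\,e^{-k/(67n^2)}.$$

**Theorem 2.1** *Let $P,Q\in\mathbb C^{n\times n}$ satisfy $\|P\|,\|Q\|\le M$ and $\rho=\rho(P,Q)>0$. Then, for all $k\ge0$,*

$$\Big|\frac{\log\|R_k\|}{f_k}-\log\rho\Big|\le\gamma_k\log\frac{2M}{\rho}.$$

**Proof.** Dividing $P$ and $Q$ by $\rho$, we may assume that $\rho=1\le M$. Put $v_0(m)=0$ and

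$$v_j(m)=\max\{0,\ \log\rho_{6m}(\wedge^jP,\wedge^jQ)\},\qquad1\le j\le n.$$

For scalars $\rho_k$ does not depend on $k$, so (4) gives $v_n(m)=0$. Also $v_j(0)\le j\log M$.

Let $1\le j\le n-1$. If $U$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, the two largest singular values of $\wedge^jU$ are $\sigma_1\cdots\sigma_j$ and $\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}$. Hence

$$\|\wedge^2(\wedge^jU)\|=\|\wedge^{j-1}U\|\,\|\wedge^{j+1}U\|,$$

with $\wedge^0U=1$. Applying (5) to $(\wedge^jP,\wedge^jQ)$ and using (4), we obtain the heat inequality

$$v_j(m+1)\le(1-\tau)\,v_j(m)+\tau\,\frac{v_{j-1}(m)+v_{j+1}(m)}2+\varphi^{-6(m+1)}\log2.\tag{6}$$

We compare with $h_j=j(2n-j)/n$. We have $j\le h_j\le n$ for $0\le j\le n$, and

$$\frac{h_{j-1}+h_{j+1}}2=h_j-\frac1n\le\Big(1-\frac1{n^2}\Big)h_j\qquad(1\le j\le n-1).$$

With $\theta=1-\tau/n^2$, induction on $m$ in (6) gives

$$v_j(m)\le\theta^mh_j\Big(\log M+\log2\sum_{i=1}^m(\varphi^6\theta)^{-i}\Big)\le\theta^mh_j\log(2M),$$

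because $\varphi^6\theta>2$. Now use $h_1\le2$, the monotonicity of $\rho_k$, and the numerical bounds $6/\tau<67$ and $e^{5\tau/6}<1.1$. We find

$$0\le\log\rho_k\le2\,\theta^{\lfloor k/6\rfloor}\log(2M)\le2.2\,e^{-k/(67n^2)}\log(2M).\tag{7}$$

It remains to pass from $\rho_k$ to the numbers $z_k=f_k^{-1}\log\|R_k\|$, which are finite since $\rho_k\ge1$. With $q_k=f_{k-1}/(\varphi f_k)$ we have

$$z_k+q_kz_{k-1}=(1+q_k)\log\rho_k.$$

For $k=0$ this gives $z_0\ge-z_{-1}/\varphi\ge-\log M$, so $|z_0|\le\log M$. For $k\ge1$ we have $q_k\le1/2$, so

$$|z_k|\le\tfrac32\log\rho_k+\tfrac12|z_{k-1}|.$$

The theorem follows from (7) by induction, since $3.3+3.5\,e^{1/67}<7$. □

**Corollary 2.1** *Let $\|P\|,\|Q\|\le M$ and $\rho\le r\le M$, with $r>0$. Then*

$$\|R_k\|^{1/f_k}\le r\,(2M/r)^{\gamma_k}\qquad(k\ge-1).\tag{8}$$

*For every pair, $\|R_k\|^{1/f_k}\to\rho$, and (1) converges to $A^{-1}$ if and only if $\rho<1$.*

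**Proof.** If $\gamma_k\ge1$, the right side of (8) is at least $2M$. If $\gamma_k<1$, it increases with $r$, so Theorem 2.1 proves (8) when $\rho>0$.

When $\rho=0$, approximate $(P,Q)$ by pairs of nonsingular matrices of norm at most $M$. By upper semicontinuity their factors eventually lie in $(0,r]$, and (8) passes to the limit.

The limit formula follows from Theorem 2.1 if $\rho>0$, and from (8) with arbitrarily small $r$ if $\rho=0$. Thus $\rho<1$ implies $R_k\to0$. If $\rho\ge1$, then $\rho_k\ge1$ for all $k$, which excludes $R_k\to0$. □

## 3 Slow examples and the number of steps

We build slow examples from isometries of the plane. For $n\ge3$ let

$$\zeta=e^{i\pi/n},\qquad c=\cos(\pi/n),\qquad\mu=2c^2+\sqrt{4c^4+1},\qquad x=\frac{2c}{\mu-1}.$$

Then $\mu^2=4c^2\mu+1$ and $\varphi\le\mu<\varphi^3$. From $1/2\le c\le2c^2\le\mu-1<4$ we get $1/4\le x\le2$. Since $\log\mu=\operatorname{arsinh}(2c^2)$ and $\log\varphi^3=\operatorname{arsinh}2$, the mean value theorem gives

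$$\log\frac{\varphi^3}{\mu}\le\frac{2\sin^2(\pi/n)}{\sqrt{5/4}}\le\frac{18}{n^2}.\tag{9}$$

The geometry below is that of the Fibonacci word fractal of Monnerot-Dumaine [12]. The number $\mu$ is its magnification ratio for the drawing angle $2\pi/n$; see [5]. Superpolynomial, subexponential growth of matrix products has been observed for a different sequence, the Thue-Morse word, in [11].

**Lemma 3.1** *For every $n\ge3$ and $s>0$ there are nonsingular, entrywise nonnegative $n\times n$ matrices $P,Q$ with $\|P\|,\|Q\|\le e^{2s}$ and $\rho(P,Q)=1$ such that, for all $m\ge0$,*

$$\log\|R_{3m}\|\ge\frac{s\mu^m}2,\qquad\log\|R_{3m-1}\|\ge\frac{s\mu^m}8.$$

**Proof.** Define isometries of $\mathbb C$ by

$$g_{-1}(z)=\bar z+x,\qquad g_0(z)=\zeta^2\bar z+\zeta,\qquad g_{k+1}=g_{k-1}\circ g_k.$$

The first two are glide reflections with glide vectors $x$ and $\zeta$, and their axes meet at $0$. Using $x+2c=\mu x$, we compute

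$$g_1(z)=\zeta^{-2}z+\bar\zeta+x,\qquad g_2(z)=\zeta^4\bar z+\mu x\zeta^2,\qquad g_3(z)=\zeta^2\bar z+(\mu+1)x+\bar\zeta.$$

Thus $g_2$ is a glide reflection with glide vector $\mu x\zeta^2$. The axis of $g_3$ has direction $\zeta$, and the component of $g_3(0)$ in that direction is

$$(\mu+1)xc+2c^2-1=\frac{4c^2\mu}{\mu-1}-1=\mu.$$

So $g_3$ has glide vector $\mu\zeta$.

Let $z_0$ be the point where the axes of $g_2$ and $g_3$ meet, and put $\psi(z)=\mu\zeta^2\bar z+z_0$. This similarity sends $0$ to $z_0$, and its linear part sends $x$ to $\mu x\zeta^2$ and $\zeta$ to $\mu\zeta$. A glide reflection is determined by its nonzero glide vector and one point of its axis. Hence $g_{k+3}=\psi\circ g_k\circ\psi^{-1}$ for $k=-1,0$, and so for all $k\ge-1$.

It follows that $g_{3m}$ and $g_{3m-1}$ are glide reflections with glide lengths $\mu^m$ and $x\mu^m$. Therefore

$$|g_{3m}(0)|\ge\mu^m,\qquad|g_{3m-1}(0)|\ge\mu^m/4.\tag{10}$$

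Since $\mu>1$, the map $\psi$ has a fixed point $p$, and $|g_{k+3}(p)-p|=\mu|g_k(p)-p|$. Consequently

$$|g_k(0)|\le|g_k(p)-p|+2|p|=O(\mu^{k/3})=o(f_k).\tag{11}$$

Index the standard basis of $\mathbb C^n$ by the set $\Omega$ of $n$th roots of unity. To each isometry $g(z)=Lz+g(0)$ whose real-linear part $L$ preserves $\Omega$, attach the matrix $T(g)$ defined by

$$T(g)e_u=\exp\big(s\langle g(0),Lu\rangle\big)\,e_{Lu},\qquad\langle a,b\rangle=\operatorname{Re}(a\bar b).$$

We have $T(g\circ g')=T(g)T(g')$, because $(g\circ g')(0)=g(0)+Lg'(0)$ and $L$ is orthogonal. Since $T(g)$ is a weighted permutation matrix,

$$\log\|T(g)\|=s\max_{u\in\Omega}\langle g(0),u\rangle\in\big[\tfrac12s|g(0)|,\ s|g(0)|\big].$$

Take $P=T(g_{-1})$ and $Q=T(g_0)$, so that $R_k=T(g_k)$. The bounds on the norms follow from $x\le2$ and (10), and (11) gives $\rho=1$. □

For instance, $n=3$ and $s=2$ give $\mu=\varphi$ and

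$$P=\begin{pmatrix}e^{2\varphi}&0&0\\0&0&e^{-\varphi}\\0&e^{-\varphi}&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&e&0\\e&0&0\\0&0&e^{-2}\end{pmatrix}.$$

Our next result shows that Theorem 2.1 has the right dependence on $n$.

**Theorem 3.1** *For every $n\ge3$ and $0<r<M$ there is a real pair with $\|P\|,\|Q\|\le M$ and $\rho=r$ such that, for all $k\ge0$ divisible by $3$,*

$$\frac{\log\|R_k\|}{f_k}-\log r\ge\frac17\,e^{-6k/n^2}\log\frac Mr.$$

**Proof.** Take $s=\frac12\log(M/r)$ in Lemma 3.1 and multiply both matrices by $r$. For $k=3m$ the left side is at least $\frac14\log(M/r)\,\mu^m/\varphi^{3m+1}$. Now use (9) and $4\varphi<7$. □

Let $N(n,M,r)$ be the least $N\ge0$ such that $\|R_k\|\le1/2$ for all $k\ge N$ and all $n\times n$ pairs with $\|P\|,\|Q\|\le M$ and $\rho\le r$. From step $N$ on, (2) gives $\|R_{N+1+m}\|\le2^{-f_m}$, so $N$ measures the length of the transient.

**Corollary 3.1** *Let $n\ge3$, $M\ge2$, $0<r<1$ and $\kappa=\log(M/r)/\log(1/r)$. Then*

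$$\frac{n^2}6\log\frac\kappa7-2\ \le\ N(n,M,r)\ \le\ 67n^2\log(28\kappa)+1.$$

*In particular, $N(n,M,r)$ lies between two positive absolute multiples of $n^2\log\kappa$ when $\kappa\ge8$.*

**Proof.** If $k\ge67n^2\log(28\kappa)$, then $\gamma_k\le1/(4\kappa)$ and $f_k\ge28\kappa$. Since $\log(2M/r)\le2\kappa\log(1/r)$, inequality (8) gives

$$\|R_k\|\le r^{f_k/2}\le(r/M)^{14}\le1/2.$$

For the lower bound, the pair of Theorem 3.1 has $\|R_k\|\ge1$ for every multiple $k$ of $3$ with $0\le k\le\frac{n^2}6\log(\kappa/7)$. For $\kappa\ge8$ this includes $k=0$, so also $N\ge1$, and the last assertion follows. □

For comparison, consider Schulz's method with $\|R_0\|\le M$ and with the spectral radius of $R_0$ at most $r$. Expanding the $m$th power of a Schur form of $R_0$ gives

$$\|R_0^m\|\le\sum_{j<n}\binom mj(2M)^jr^{m-j}\le r^m(2Mm/r)^n.$$

For $m=2^k$ this is at most $1/2$ as soon as $2^k\ge(k+3)\,n\kappa$. Thus $O(\log(n\kappa))$ steps always suffice.

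## 4 Sensitivity of the convergence factor

Define the modulus of continuity

$$\omega_n(\varepsilon)=\sup|\rho(P',Q')-\rho(P,Q)|,$$

where the supremum is over $n\times n$ matrices of norm at most one with $\|P'-P\|,\|Q'-Q\|\le\varepsilon$. Other bounded sets reduce to this one by (3). We write $\ell=\log(1/\varepsilon)$, and a prime on a word means that it is evaluated at $(P',Q')$.

For the lower bounds we add a small multiple of the all-ones matrix $J$. Inequalities between matrices are entrywise.

**Lemma 4.1** *Let $P,Q\ge0$ have norm at most $M$, and let $P'=P+\delta J$ and $Q'=Q+\delta J$ with $\delta>0$.*

*(a) Every word $W$ of length at least two satisfies $W'\ge(\delta/M)^2\|W\|\,J$.*

*(b) If $R'_{k-1}\ge\lambda J$ and $R'_k\ge\lambda J$ with $\lambda>0$, then $\log\rho(P',Q')\ge\varphi^{-k}\log\lambda$.*

**Proof.** Let $W_0$ be $W$ without its first and last letters. Then $W'\ge\delta^2JW_0J$. Each entry of $JW_0J$ is the sum of the entries of $W_0$, which is at least $\|W_0\|\ge\|W\|/M^2$. This proves (a).

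For (b), the inequality $J^2\ge J$ gives $R'_{k+m}\ge\lambda^{f_m}J$. Hence $\rho(R'_{k-1},R'_k)\ge\lambda$, and (3) applies. □

Put $D_n=3\log\varphi/\log\mu$. Then $D_3=3$ and $1<D_n\le3$, and (9) gives

$$D_n-1\le\frac{18}{n^2\log\varphi}\le\frac{38}{n^2}.$$

For $n\ge4$, $D_n$ is the Hausdorff dimension of the Fibonacci word fractal with angle $2\pi/n$ [5, Proposition 12].

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that, for all $n\ge3$ and $0<\varepsilon\le1/n$,*

$$c_0\,\ell^{-38/n^2}\ \le\ c_0\,\ell^{\,1-D_n}\ \le\ \omega_n(\varepsilon)\ \le\ 20\,\ell^{-1/(67n^2)}.$$

*The lower bound is attained by perturbing one fixed pair of nonsingular real matrices.*

**Proof.** Note that $\ell\ge\log n>1$.

*Upper bound.* Let $P,Q,P',Q'$ be as in the definition of $\omega_n$. By (8) with $M=1$ and the arithmetic-geometric mean inequality,

$$\|R_i\|^{1/f_i}\le\rho(P,Q)+2\gamma_i.$$

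This is trivial if $\gamma_i\ge1$, and for $\rho=0$ we let $r\to0$. Replacing one letter at a time gives $\|R'_i-R_i\|\le f_i\varepsilon$. Since $y\mapsto y^{1/f_i}$ is subadditive and $f_i^{1/f_i}\le2$,

$$\|R'_i\|^{1/f_i}\le\rho(P,Q)+2\gamma_i+2e^{-\ell/f_i}.$$

Take $k=\lfloor\log\ell\rfloor$ and $i\in\{k-1,k\}$. Then $\gamma_i\le8\ell^{-1/(67n^2)}$ and $f_i\le\varphi\sqrt\ell$, so $e^{-\ell/f_i}\le\varphi/\sqrt\ell$. As $\rho(P',Q')\le\rho_k(P',Q')$ is at most the larger of the two numbers $\|R_i'\|^{1/f_i}$, we obtain

$$\rho(P',Q')-\rho(P,Q)\le20\,\ell^{-1/(67n^2)}.$$

Exchanging the two pairs completes this part.

*Lower bound.* Take the pair of Lemma 3.1 with $s=1$, and apply Lemma 4.1 with $M=e^2$ and $\delta=\varepsilon/n$. Then $\|\delta J\|=\varepsilon$ and $\log(M/\delta)\le4\ell$.

Let $m$ be the least integer with $\mu^m\ge72\ell$. By part (a), all entries of $R'_{3m-1}$ and $R'_{3m}$ are at least $\exp(9\ell-8\ell)=e^\ell$. Moreover,

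$$\varphi^{3m}=(\mu^m)^{D_n}\le(72\varphi^3)^3\,\ell^{D_n}.$$

Part (b) now gives

$$\rho(P',Q')-1\ge\log\rho(P',Q')\ge(72\varphi^3)^{-3}\,\ell^{\,1-D_n}.\tag{12}$$

Dividing the four matrices by $9$ places them in the unit ball and proves the claim. □

Inequality (12) has a direct meaning for the iteration. Fix $n\ge3$ and multiply this pair by $1-\eta$, so that (1) converges with factor $1-\eta$. There is an absolute constant $c_1>0$ such that, for all small $\eta$, a perturbation of the initial residuals of norm at most

$$\exp\big(-(c_1/\eta)^{1/(D_n-1)}\big)$$

makes the method diverge. For $n=3$ this is $\exp(-\sqrt{c_1/\eta})$.

## 5 Special case: Matrices of order two

For $n=1$ the factor $\rho=|P|^{1/\varphi^2}|Q|^{1/\varphi}$ is Hölder continuous. We show that $n=2$ lies strictly between the scalar case and the case $n\ge3$.

The upper bound uses the trace map [9], the escape argument of Sütő [16], and the reduction of long products of Iochum and Testard [8]. We need these for arbitrary complex pairs, including singular ones, with explicit dependence on $M$. By a *subword* we mean a run of consecutive letters in some $R_i$.

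**Lemma 5.1** *There is an absolute constant $C_1>0$ with the following property. If $P,Q\in\mathbb C^{2\times2}$, $\|P\|,\|Q\|\le M$, $M\ge2$ and $\rho(P,Q)\le1$, then every subword $W$ of length $m\ge1$ satisfies $\|W\|\le(2m)^{C_1\log M}$.*

**Proof.** Write $t_k=\operatorname{tr}R_k$, $d_k=\det R_k$ and $\Delta_k=\det(R_{k-1}R_k-R_kR_{k-1})$.

*Determinants.* We have $|d_{-1}|,|d_0|\le M^2$, and $|d_{-1}||d_0|^\varphi\le1$ by (4). Factoring out a power of the latter product shows that

$$|d_{-1}|^a|d_0|^b\le M^4\quad\text{whenever } a,b\ge0\text{ and }|b-\varphi a|\le\varphi.$$

The determinant $d_k$ is such a monomial, with $b-\varphi a=(-1/\varphi)^k$. So is $d_0\cdots d_{k-1}$, for which $b-\varphi a\in[0,1]$. Furthermore, $|\Delta_0|\le4M^4$, and $\Delta_{k+1}=\Delta_kd_k$ because

$$R_kR_{k+1}-R_{k+1}R_k=-(R_{k-1}R_k-R_kR_{k-1})R_k.$$

Hence $|d_k|\le M^4$ and $|\Delta_k|\le M^{10}$.

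*Traces.* The Cayley-Hamilton theorem gives

$$t_{k+2}=t_kt_{k+1}-d_kt_{k-1}\qquad(k\ge0).\tag{13}$$

Fricke's identity for $2\times2$ matrices reads

$$\Delta_k=4d_{k+1}+t_{k-1}t_kt_{k+1}-t_{k+1}^2-d_{k-1}t_k^2-d_kt_{k-1}^2.$$

Together they yield

$$t_{k-1}t_{k+2}=t_{k+1}^2+d_{k-1}t_k^2-4d_{k+1}+\Delta_k.\tag{14}$$

No index $i\ge0$ can satisfy

$$|t_i|\ge M^6,\qquad|t_{i+1}|\ge M^6,\qquad|t_{i-1}|\le|t_{i+1}|.\tag{15}$$

Indeed, (13) would give $|t_{i+2}|\ge|t_it_{i+1}|/2$, so (15) would hold for $i+1$ as well. By induction, $\|R_{i+j}\|\ge|t_{i+j}|/2\ge2^{f_{j-1}}$ for all $j\ge0$, which forces $\rho>1$.

We claim that $|t_k|\le M^{10}$ for all $k$. Otherwise let $k+1$ be the first index at which this fails, so that $k\ge0$. If $|t_k|\ge M^6$, then (15) holds with $i=k$. If $|t_k|<M^6$, then (14) gives

$$|t_{k-1}t_{k+2}|\ge M^{20}-3M^{16}\ge M^{20}/2.$$

Hence $|t_{k+2}|\ge M^{10}/2\ge M^6$, and (15) holds with $i=k+1$. Both cases are impossible.

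*Subwords.* Let $\mathcal B_k$ be the set of linear combinations of $I,R_{k-1},R_k,R_{k+1}$ whose coefficients have moduli summing to at most one. For $2\times2$ matrices,

$$U^2=(\operatorname{tr}U)U-(\det U)I,$$

$$UV+VU=(\operatorname{tr}U)V+(\operatorname{tr}V)U+(\operatorname{tr}UV-\operatorname{tr}U\operatorname{tr}V)I.$$

By these identities and the bounds above, every word of length at most five in $R_{k-1}$ and $R_k$ lies in $M^{C}\mathcal B_k$, for an absolute constant $C$. The generators of $\mathcal B_{k+1}$ are such words of length at most three. Therefore

$$U\mathcal B_{k+1}V\subset M^C\mathcal B_k\qquad\text{for }U,V\in\{I,R_{k-1},R_k\}.\tag{16}$$

Locate $W$ inside $R_i$ with $i$ large. For $0\le k\le i$, the word $R_i$ splits into blocks $R_{k-1}$ and $R_k$. Let $W_k$ be the product of those blocks that lie entirely inside $W$, so that $W_0=W$.

The splitting at level $k$ is obtained from that at level $k+1$ by cutting each block $R_{k+1}$ in two. Thus $W_k=UW_{k+1}V$ with $U,V$ as in (16). Finally, $W_j=I$ as soon as $f_{j-1}>m$, which happens for some $j\le2+\log m/\log\varphi$. Hence $W\in M^{Cj}\mathcal B_0$ and $\|W\|\le M^{Cj+2}$, as required. □

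**Theorem 5.1** *There are absolute constants $c_2,C_2>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$e^{-C_2\sqrt\ell}\le\omega_2(\varepsilon)\le e^{-c_2\sqrt\ell}.$$

**Proof.** *Upper bound.* Let $P,Q,P',Q'$ be as in the definition of $\omega_2$. Let $0<\eta\le1/2$ and $r=\rho(P,Q)+\eta\le3/2$. Lemma 5.1 applies to $(P/r,Q/r)$ with $M=1/\eta$. With $\nu=C_1\log(1/\eta)$, it gives $\|W\|\le(2m)^\nu r^m$ for subwords of length $m\ge1$.

We have $1+\eta/r\ge e^{\eta/2}$ and $(2m)^\nu e^{-m\eta/2}\le(4\nu/\eta)^\nu$. So every subword, including the empty one, satisfies

$$\|W\|\le K(r+\eta)^m,\qquad K=\exp\big(C_3\log^2(1/\eta)\big),$$

for an absolute constant $C_3>0$.

Expand $R'_k$ in the perturbations $P'-P$ and $Q'-Q$. A term containing $j$ perturbations contains $j+1$ subwords of total length $f_k-j$. Therefore

$$\|R'_k\|\le\sum_j\binom{f_k}j\varepsilon^jK^{j+1}(r+\eta)^{f_k-j}=K(r+\eta+K\varepsilon)^{f_k},$$

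and so $\rho(P',Q')\le\rho(P,Q)+2\eta+K\varepsilon$. Choosing $\log(1/\eta)=\sqrt{\ell/(2C_3)}$ gives $K\varepsilon=\sqrt\varepsilon$. The upper bound follows by symmetry.

*Lower bound.* We use the classical six-cycle of the trace map. Let

$$P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Q=\begin{pmatrix}M&0\\0&M^{-1}\end{pmatrix},\qquad M=e^{\sqrt\ell}.$$

Then $(R_2,R_3)=(P,Q^{-1})$ and $(R_5,R_6)=(P,Q)$, so $\rho=1$.

The word $V_m=R_0R_6\cdots R_{6m}$ has value $Q^{m+1}$, and it is a final segment of $R_{6m+1}$. This is clear for $m=0$. Inductively, $V_{m-1}$ ends $R_{6m-5}$ and hence $R_{6m-1}$, and $R_{6m+1}=R_{6m-1}R_{6m}$.

For $k\in\{6m+3,6m+4\}$ we can thus write $R_k=UV_m$. The word $U$ has length at least two, and $\|U\|\ge1$ because $|\det U|=1$. Take $\delta=\varepsilon=M^{-\sqrt\ell}$ and $m=\lceil4\sqrt\ell\rceil+4$. Applying Lemma 4.1(a) to $U$ and $V_m$ gives

$$R'_k\ge(\varepsilon/M)^4M^{m+1}J\ge MJ.$$

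By Lemma 4.1(b), $\rho(P',Q')-1\ge\varphi^{-6m-4}$ for $\ell\ge1$. After division by $2M$, the four matrices lie in the unit ball and the perturbations have norm at most $\varepsilon$. Hence

$$\omega_2(\varepsilon)\ge\frac{\varphi^{-6m-4}}{2M}\ge e^{-C_2\sqrt\ell}.\qquad\square$$

## 6 Conclusions and perspectives

With arbitrary initial guesses, the secant-Schulz method differs from Schulz's method in two quantitative respects. Its worst-case transient is quadratic in $n$ rather than logarithmic. Its convergence factor is uniformly Hölder continuous on bounded sets only for scalars, and for $n\ge3$ it is log-Hölder with best exponent of order $1/n^2$. For $n\ge3$ both facts come from the heat inequality (6) and one family of weighted permutation matrices.

These are worst-case statements in exact arithmetic. Guesses whose residuals both have norm less than one converge by the norm bounds of [13], and those residuals never grow.

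We have determined the order of the best log-Hölder exponent, but not its exact value. It would be interesting to know whether it equals $D_n-1$ for every $n\ge3$.
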